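\documentclass[10pt,a4paper]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\mathrm{Id}}

\title{Stability and heavy-traffic pool sizes for a layered network\\ with several shared resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Application servers admit requests through finite thread pools, and the admitted requests compete for several hardware resources. We model this by a network with two layers. In layer 1, each pool has Poisson arrivals, finitely many threads and a buffer, and a customer keeps its thread until it leaves. In layer 2, the busy threads follow Markovian routes through a network of Processor-Sharing resources, with phase-type service times. We show that the network is stable whenever the largest resource load $\rho$ is below one and all pools are large enough. Our main result quantifies this in heavy traffic. For pool sizes within a fixed factor of each other and arrival rates bounded away from zero, $C/(1-\rho)$ threads per pool suffice. This order is necessary if there are more bottleneck resources than pools, whereas a logarithmic number suffices if there is only one bottleneck. The proof rests on a sample-path bound for a weighted sum of the buffer contents, obtained from an entropy and an induction over the faces of the invariant manifold. We also find the limiting throughputs in overload as the pools grow in fixed proportions. Finally, if customers may be forwarded from one pool to another, then for each load in $(1/2,1)$ there is a network with two resources that is unstable for arbitrarily large pools.
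\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns a queueing network with two layers. Layer 1 consists of thread pools. Each pool has its own stream of customers, a finite number of threads, and a buffer in which customers wait for a thread. A customer keeps its thread until it leaves the system. The busy threads are the customers of layer 2, a network of resources (processors, disks, links) that operate under Processor-Sharing (PS). Arrivals are Poisson, routes in layer 2 are Markovian, and service times are of phase type. Our aim is to determine how many threads the pools need for the system to be stable.

With one resource the question does not arise, because the resource works whenever a customer is present. With several, a resource can be idle while work for it waits in a buffer, so finite pools waste capacity. Let $\rho$ be the largest load offered to a resource. We prove that if $\rho<1$, the network is stable once every pool exceeds a threshold, whatever the relative sizes of the pools (Theorem~\ref{thm:large}). Our main result gives the order of this threshold in heavy traffic. If the pool sizes are within a fixed factor of each other and the arrival rates are bounded away from zero, then $C/(1-\rho)$ threads per pool suffice, for any number of pools, resources and bottlenecks (Theorem~\ref{thm:main}). With pools of this size the mean number of customers is $O(1/(1-\rho))$, as it is with unlimited threads. The order cannot be lowered when there are more bottlenecks than pools (Theorem~\ref{thm:lower}). With a single bottleneck, and under the same assumptions, order $\log(1/(1-\rho))$ suffices (Theorem~\ref{thm:log}).

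The proof has two steps. The first is the analysis of a fluid model, in which each pool switches between acting as an open class and as a closed class of layer 2. The entropy of Bramson \cite{bramson96} decreases through all these switches. It controls a linear function of the buffer contents, whose weights are the pool sizes divided by the arrival rates. This gives Theorem~\ref{thm:large}. It also shows that, for arbitrary arrival rates, the throughputs converge as the pools grow in fixed proportions, and that the limit is a weighted proportionally fair allocation capped by the arrival rates (Theorem~\ref{thm:throughput}).

The second step is needed in heavy traffic, where the fluid model no longer sees the drift that empties the buffers. The state of layer 2 collapses onto a polytope, and slides slowly along its faces as pools fill up and resources fall idle. For non-reversible routes, a loop in this polytope can increase the buffer contents. We construct a linear potential that decreases along every face, and show by induction over the faces that it pays for all such loops. The result is a deterministic bound, valid on any time interval on which the random fluctuations are small compared with the pools.

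Our starting point is the work of Aveklouris, Vlasiou, Zhang and Zwart \cite{avzz}, who prove a diffusion limit for two nodes that share one resource; see also \cite{vzzm}, and \cite{zdz} for the limited processor sharing queue. They use sharing limits of order $1/(1-\rho)$, and our results show that with several resources this scale can decide stability. Stability and output rates for pools that share one processor are studied in \cite{jmw,wm}. In \cite{avzz} a customer may move from one node to another. We show that this cannot be allowed in general when there are two resources: a variant of the example of Rybko and Stolyar \cite{rs} is then unstable at any prescribed load in $(1/2,1)$, for arbitrarily large pools (Theorem~\ref{thm:forward}).

The model is a basic layered queueing network in the sense of \cite{rolia,woodside}. It is also known as a multiclass semi-open network, and as a model of multiprogramming limits or window flow control \cite{ah,reiser,roy}. For one pool, the stability threshold is the throughput of a closed network \cite{lavenberg}. With unlimited pools the network has product form \cite{kelly}. With all pools permanently full it is closed, and its throughputs approach proportional fairness \cite{mr,walton,adw}. In between there is no product form, and the service rates lack the monotonicity used in \cite{bjl}, since slowing one pool down can speed another up. Deterministic bounds for networks with several windows are given in \cite{bouillard}, and \cite{mw} approximates long-run rates when excess traffic is discarded at the ingress. In \cite{gls,lms}, finite internal buffers cost little capacity under schedulers that use the backlog at the sources; our resources use no such information. We know of no earlier result that gives stability for all subcritical loads, with large enough pools, when several pools share a general PS network.

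Our constants are not explicit, and we do not treat service times beyond phase type. We do not know whether the restriction to comparable pool sizes in Theorem~\ref{thm:main} is needed; for reversible routes it is not (Remark~\ref{rem:rev}).

Section~\ref{sec:model} describes the model and its dynamics. Section~\ref{sec:fluid} analyzes the fluid model and proves the results for fixed arrival rates. Section~\ref{sec:ht} contains the main theorem. Section~\ref{sec:limits} gives the lower bound and the example with forwarding.

\section{Model}\label{sec:model}

Layer 1 has $I$ pools, indexed by $i$. Customers arrive at pool $i$ according to a Poisson process of rate $\lambda_i>0$. The pool has $K_i\in\mathbb N$ threads and an unlimited first-in first-out buffer. Layer 2 has $L$ resources, indexed by $l$. Each works at speed one and divides its effort equally among the threads that currently need it.

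\subsection{Preliminaries and model description}

Vectors are columns, $|\cdot|$ is the $\ell^1$ norm, and $\osc(f,[s,t])$ is the supremum of $|f(t_1)-f(t_2)|$ over $t_1,t_2\in[s,t]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Service is described by a finite set of phases. Each phase $k$ belongs to one pool $i(k)$ and one resource $l(k)$, and we abbreviate this to $k\in i$ and $k\in l$. A customer who obtains a thread of pool $i$ starts in phase $k\in i$ with probability $\alpha_k$. In phase $k$ it needs an exponential amount of work, with mean $1/\mu_k$, from resource $l(k)$. It then moves to phase $k'$ with probability $P_{kk'}$, or leaves and frees its thread with the remaining probability. Here $P_{kk'}=0$ unless $i(k)=i(k')$, and $P$ has spectral radius below one. All these choices are independent of each other and of the arrivals. The description allows phase-type service times, fixed or random routes, repeated visits, and several request types in one pool. We call $(\alpha,P,\mu)$ and the maps $i(\cdot),l(\cdot)$ the \emph{service data}, and keep them fixed.

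Put $R=(\Id-P^T)^{-1}$ and $\nu=R\alpha$, so that $\nu_k$ is the mean number of visits to phase $k$ by a customer of pool $i(k)$. We assume that $\nu_k>0$ for all $k$ and that every resource has a phase. Define
\[
\gamma_k=\lambda_{i(k)}\nu_k,\qquad r_k=\frac{\gamma_k}{\mu_k},\qquad
a_{li}=\sum_{k\in i,\;k\in l}\frac{\nu_k}{\mu_k},\qquad
\rho_l=\sum_{k\in l}r_k=\sum_i a_{li}\lambda_i,\qquad \rho=\max_l\rho_l .
\]
Thus $a_{li}$ is the mean work that a customer of pool $i$ brings to resource $l$. We write $K_{\min}$ and $K_{\max}$ for the smallest and largest pool size.

Let $z_k$ be the number of threads in phase $k$ and $b_i$ the number of customers in buffer $i$. Set
\[
N_i=\sum_{k\in i}z_k,\qquad Z_l=\sum_{k\in l}z_k .
\]
Then $N_i\le K_i$, and $b_i>0$ only if $N_i=K_i$. Completions in phase $k$ occur at rate $\mu_kz_k/Z_{l(k)}$, where $0/0=0$. The process $X=(z,b)$ is an irreducible Markov chain with bounded rates, and we denote its generator by $\A$. The network is \emph{stable} if $X$ is positive recurrent.

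\subsection{System dynamics}

Let $T_k(t)=\int_0^t z_k(s)/Z_{l(k)}(s)\,ds$ be the service given to phase $k$. The mean number of phase $k$ services still required by the customers present is
\[
w_k=(Rz)_k+\nu_kb_{i(k)} .
\]
On average, an arrival at pool $i(k)$ adds $\nu_k$ to $w_k$. A completion in phase $k$ on average lowers $w_k$ by one and leaves the other coordinates unchanged. Passing a thread to a waiting customer has mean effect zero. Hence
\begin{equation}\label{eq:dyn}
w_k(t)=w_k(0)+\gamma_kt-\mu_kT_k(t)+M_k(t),
\end{equation}
where $M$ is a martingale with bounded jumps that occur at a bounded rate. The maximal inequalities of Doob and Bernstein give
\begin{equation}\label{eq:mart}
\Prob\Big(\sup_{s\le t}|M(s)|\ge x\Big)\le \frac{Ct}{x^2},\qquad
\Prob\Big(\sup_{s\le n}|M(s)|\ge \eta n\Big)\le Ce^{-c(\eta)n},
\end{equation}
uniformly in the initial state, in $K$, and in $\lambda$ in a bounded set. Also $M(t)/t\to0$ almost surely.

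The vector $(\Id-P^T)w$ has coordinates $z_k+\alpha_kb_{i(k)}$. Summing over $k\in i$ gives $N_i+b_i$, and $b_i=(N_i+b_i-K_i)^+$. So $(z,b)$ is a Lipschitz function of $w$, uniformly in $K$, and
\begin{equation}\label{eq:incr}
|z(t)-z(s)|+|b(t)-b(s)|\le C\big(t-s+\osc(M,[s,t])\big).
\end{equation}
The mean workload of resource $l$, including future visits, is
\begin{equation}\label{eq:W}
W_l=\sum_{k\in l}\frac{w_k}{\mu_k}=\sum_{k\in l}\frac{(Rz)_k}{\mu_k}+\sum_ia_{li}b_i .
\end{equation}
If $Y_l(t)$ is the idle time of resource $l$ and $\widetilde M_l=\sum_{k\in l}M_k/\mu_k$, then
\begin{equation}\label{eq:Wdyn}
W_l(t)=W_l(0)-(1-\rho_l)t+Y_l(t)+\widetilde M_l(t).
\end{equation}

Suppose the network is stable. Divide \eqref{eq:dyn} by $t$ and let $t\to\infty$ along returns to the initial state. The ergodic theorem shows that, in steady state,
\begin{equation}\label{eq:stat}
\E[z_k/Z_{l(k)}]=r_k,\qquad \Prob(Z_l=0)=1-\rho_l .
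\end{equation}
In particular, $\rho<1$ is necessary for stability. For sufficiency we use a standard form of Foster's criterion; cf.\ \cite[Chapter 8]{robert}.

\begin{lem}\label{lem:foster}
Let $\Phi\ge0$ and $c>0$. Suppose that for each state $x$ outside a finite set there is a bounded stopping time $\tau$ with $\E_x\Phi(X(\tau))\le\Phi(x)-c(1+\E_x\tau)$. Then the network is stable.
\end{lem}
\begin{proof}
Iterating the stopping times shows that the finite set is reached from $x$ in mean time at most $\Phi(x)/c$. Every state has finitely many neighbours, so the mean return time to the set is finite.
\end{proof}

\section{Fluid analysis}\label{sec:fluid}

We now study the network on the scale of the pools. The buffers may be far larger than the pools, so the fluid model records only their increments. We first identify the fluid limits, then derive two differential inequalities, and finally apply them to the stochastic network.

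\subsection{Definition and fluid limits}

\begin{defn}[Fluid model]
Let $\lambda\in(0,\infty)^I$ and $\kappa\in[0,\infty]^I$. A \emph{fluid model solution} on $[0,t_0]$ is a Lipschitz function $(\bar z,\bar b,\bar T)$ with $\bar z\ge0$ and $\bar b(0)=0$ that satisfies, almost everywhere,
\begin{align}
&(R\bar z')_k=\gamma_k(v_{i(k)}-u_k),\label{F1}\\
&u_k\ge0,\qquad \sum_{k\in l}r_ku_k\le1,\qquad \bar z_k=r_ku_k\bar Z_{l(k)},\label{F2}\\
&\bar N_i\le\kappa_i,\qquad v_i=1\ \text{ if }\ \bar N_i<\kappa_i,\label{F3}
\end{align}
where $u_k=\bar T_k'/r_k$ and $v_i=1-\bar b_i'/\lambda_i$.
\end{defn}
Here $u_k$ is the completion rate of phase $k$ and $v_i$ is the admission rate of pool $i$, each relative to its nominal value. The function $\bar b$ may be negative. We do not need uniqueness of solutions.

\begin{lem}[Fluid limits]\label{lem:limit}
Consider networks with $\lambda^n\to\lambda\in(0,\infty)^I$ and $K^n/n\to\kappa$ as $n\to\infty$ along a sequence. For each $n$, take a sample path and an interval $[s_n,s_n+nt_0]$ with $|z(s_n)|=O(n)$, on which $M$ has oscillation $o(n)$. Then the rescaled paths
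\[
t\mapsto n^{-1}\big(z(s_n+nt),\ b(s_n+nt)-b(s_n),\ T(s_n+nt)-T(s_n)\big)
\]
have a uniformly convergent subsequence, and every limit is a fluid model solution. The same holds for intervals of length $nt_n$ with $t_n\to t_0$, if the paths are stopped at $t_n$.
\end{lem}
\begin{proof}
By \eqref{eq:incr} and the Arzel\`a--Ascoli theorem, subsequential limits exist and are Lipschitz. Equation \eqref{F1} is the limit of \eqref{eq:dyn}. The inequalities in \eqref{F2} and \eqref{F3} pass to the limit. If $\bar Z_l(t)>0$, then $z_k/Z_l$ converges uniformly near $t$ for $k\in l$, which gives the identity in \eqref{F2}; if $\bar Z_l(t)=0$ the identity is trivial. If $\bar N_i(t)<\kappa_i$, then for large $n$ pool $i$ is not full near $t$, and its buffer stays empty there.
\end{proof}

It is convenient to view each pool as a weighted directed graph. Its vertices are the phases $k\in i$ and one outside vertex $o_i$, and its weights are
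\[
f_{o_ik}=\lambda_i\alpha_k,\qquad f_{kk'}=\gamma_kP_{kk'},\qquad f_{ko_i}=\gamma_k\Big(1-\sum_{k'}P_{kk'}\Big).
\]
The graph is strongly connected. It is also \emph{balanced}: at every vertex, the incoming and outgoing weights have the same sum. With $u_{o_i}=v_i$, equation \eqref{F1} gives
\begin{equation}\label{eq:graph}
\bar z_k'=\sum_{k'}f_{k'k}(u_{k'}-u_k),\qquad -\bar N_i'=\sum_{k'}f_{k'o_i}(u_{k'}-v_i),
\end{equation}
where $k'$ runs over the vertices.

Call an interior time \emph{regular} if all derivatives exist and \eqref{F1}--\eqref{F3} hold. At a regular time, $\bar z_k=0$ implies $\bar z_k'=0$, and $\bar N_i=\kappa_i$ implies $\bar N_i'=0$. So $v_i$ is either $1$ or a weighted average of the $u_k$. Consequently $u$ and $v$ are nonnegative, and $u$, $v$ and $\bar z'$ are bounded independently of $\kappa$.

If $\kappa_i>0$, then $u$ is positive at all vertices of pool $i$ at regular times. Indeed, if $u_k=0$ then $\bar z_k=0$, and if $v_i=0$ then $\bar N_i=\kappa_i$. In either case \eqref{eq:graph} shows that $u$ vanishes at all predecessors of that vertex. Hence $u$ would vanish on the whole graph, giving $0=\bar N_i=\kappa_i$.

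\subsection{Entropy and invariant points}

Define
\[
H(z)=\sum_kz_k\log\frac{z_k}{r_kZ_{l(k)}},\qquad V(b)=\sum_{i:\,\kappa_i<\infty}\frac{\kappa_i}{\lambda_i}\,b_i,
\]
where terms of $H$ with $z_k=0$ are zero. The function $H$ is continuous and homogeneous of degree one. It is the entropy of \cite{bramson96}, and appears for closed networks in \cite{walton,adw}. The function $V$ is the linear continuation, beyond the pool sizes, of the quadratic function used for proportional fairness in \cite{bm}.

By Gibbs' inequality,
\begin{equation}\label{eq:gibbs}
H(z)\ge\sum_kz_k\log\tilde u_k\qquad\text{whenever }\tilde u>0\text{ and }\sum_{k\in l}r_k\tilde u_k\le1\text{ for all }l .
\end{equation}
In particular $H(z)\ge\sum_lZ_l\log(1/\rho_l)$. Along a fluid model solution, $H(\bar z)=\sum_k\bar z_k\log u_k$ by \eqref{F2}.

\begin{prop}\label{prop:entropy}
There are $c,C>0$, depending only on $\lambda$ and the service data, such that every fluid model solution satisfies
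\begin{align}
H(\bar z(t))-H(\bar z(s))&\le-c\int_s^t|\bar z'|^2\qquad(s\le t),\label{eq:dH}\\
V(\bar b)'&\le-H(\bar z)+C|\bar z|\,|\bar z'|\qquad\text{a.e.}\label{eq:dV}
\end{align}
\end{prop}
\begin{proof}
For $\delta>0$, the function $H(\bar z+\delta r)$ is Lipschitz, with derivative $\sum_k\bar z_k'\log u_k^\delta$, where
\[
u_k^\delta=\frac{u_k\bar Z_l+\delta}{\bar Z_l+\delta\rho_l},\qquad l=l(k).
\]
This number lies between $u_k$ and $1/\rho_l$. By \eqref{eq:graph}, $\bar z_k'$ is a bounded nonnegative term minus $\gamma_ku_k$. Since $u\log(1/u)$ is bounded above, so is $\bar z_k'\log u_k^\delta$, uniformly in $\delta$. At a regular time this product tends to $\bar z_k'\log u_k$ if $\bar z_k>0$, and is zero otherwise. Fatou's lemma gives
\[
H(\bar z(t))-H(\bar z(s))\le\int_s^t\sum_{i:\,\kappa_i>0}\ \sum_{k\in i}\bar z_k'\log u_k .
\]
Fix a pool with $\kappa_i>0$ and a regular time. Either $v_i=1$ or $\bar N_i'=0$, so $\bar N_i'\log v_i=0$. Subtract this term, and use \eqref{eq:graph}, the balance of the weights, and $\log x\le2(\sqrt x-1)$. With the sums on the right running over all vertices, we get
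\[
\sum_{k\in i}\bar z_k'\log u_k=\sum_{k',k}f_{k'k}\,u_{k'}\log\frac{u_k}{u_{k'}}
\le-\sum_{k',k}f_{k'k}\big(\sqrt{u_{k'}}-\sqrt{u_k}\big)^2 .
\]
As $u$ is bounded, \eqref{eq:graph} shows that this is at most $-c\sum_{k\in i}(\bar z_k')^2$. Pools with $\kappa_i=0$ have $\bar z_k\equiv0$. This proves \eqref{eq:dH}.

By \eqref{F3}, $V(\bar b)'=\sum_i\bar N_i(1-v_i)$. By \eqref{F1}, $|v_{i(k)}-u_k|\le C|\bar z'|$. Therefore
\[
V(\bar b)'\le\sum_k\bar z_k(1-u_k)+C|\bar z|\,|\bar z'|,
\]
and \eqref{eq:dV} follows from $1-u\le-\log u$.
\end{proof}

\begin{lem}\label{lem:step}
For $h,D>0$ there is $A>0$, independent of $\kappa$, such that every fluid model solution on $[0,1]$ with $|\bar z(0)|\le D$ and $H(\bar z(0))\ge h$ satisfies
\[
V(\bar b(1))\le-h/2+A\big(H(\bar z(0))-H(\bar z(1))\big).
\]
\end{lem}
\begin{proof}
Let $x=H(\bar z(0))-H(\bar z(1))\ge0$. On $[0,1]$ we have $H(\bar z)\ge h-x$ and $|\bar z|\le D+C$. Integrating \eqref{eq:dV}, and using \eqref{eq:dH} and the Cauchy--Schwarz inequality, we get $V(\bar b(1))\le-h+x+C\sqrt x$. Finally, $C\sqrt x\le h/2+C^2x/(2h)$.
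\end{proof}

Call $z$ an \emph{invariant point} if some fluid model solution on $[0,1]$ has $\bar z\equiv z$. The buffers need not be constant along such a solution.

\begin{lem}\label{lem:finite}
If $\kappa\in(0,\infty)^I$, then $H$ takes finitely many values on the invariant points.
\end{lem}
\begin{proof}
Let $z$ and $\tilde z$ be invariant points with the same set $S$ of full pools, and let $(u,v)$ and $(\tilde u,\tilde v)$ be their rates at a regular time. By \eqref{F1}, $\tilde u_k=\tilde v_{i(k)}$, and $\tilde v_i=1$ for $i\notin S$. Hence, by \eqref{eq:gibbs},
\[
H(z)\ge\sum_kz_k\log\tilde u_k=\sum_{i\in S}\kappa_i\log\tilde v_i=H(\tilde z).
\]
By symmetry, the value of $H$ depends only on $S$.
\end{proof}

\subsection{Stability for large pools}

\begin{thm}\label{thm:large}
If $\rho<1$, there is $n_0$, depending only on $\lambda$ and the service data, such that the network is stable for every $K$ with $K_{\min}\ge n_0$.
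\end{thm}
\begin{proof}
Let $h=\log(1/\rho)$, so that $H(z)\ge h|z|$. Take $A$ from Lemma~\ref{lem:step} with $D=1$, and set
\[
\Phi(z,b)=\sum_i\frac{K_i}{\lambda_i}\,b_i+\frac AhH(z)^2 .
\]
We claim that there is $n_0$ such that, for every $K$ and every initial state with $n:=|z(0)|\ge n_0$,
\begin{equation}\label{eq:claim}
\E\Phi(X(n))-\Phi(X(0))\le-hn^2/4 .
\end{equation}
If $K_{\min}\ge n_0$, the states with $|z|<n_0$ have $b=0$ and form a finite set. So \eqref{eq:claim} and Lemma~\ref{lem:foster} prove the theorem.

Suppose that \eqref{eq:claim} fails along a sequence with $n\to\infty$. We may assume that $K/n\to\kappa\in[0,\infty]^I$. If $J$ is the number of jumps in $[0,n]$, then $b_i$ can change only if $K_i\le n+J$. Thus $|\Phi(X(n))-\Phi(X(0))|\le C(n+J)^2$. As $J$ is dominated by a Poisson variable with mean $Cn$, the increments divided by $n^2$ are uniformly integrable. Moreover, with probability tending to one, the buffers with $\kappa_i=\infty$ do not change.

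A fluid model solution with $|\bar z(0)|=1$ has $H(\bar z(0))\ge h$ and $0\le H(\bar z(1))\le H(\bar z(0))$. So Lemma~\ref{lem:step} gives
\[
V(\bar b(1))+\frac Ah\big(H(\bar z(1))^2-H(\bar z(0))^2\big)\le-h/2 .
\]
By \eqref{eq:mart} and Lemma~\ref{lem:limit}, the increment of $\Phi$ is at most $-hn^2/3$ with probability tending to one. Together with uniform integrability, this contradicts the failure of \eqref{eq:claim}.
\end{proof}

\subsection{Throughputs in overload}

Now let $\rho$ be arbitrary. For $\kappa\in(0,\infty)^I$, let $x^*$ be the unique maximizer of
\[
U(x)=\sum_i\kappa_i\log x_i\qquad\text{over}\qquad
\mathcal C=\Big\{x:\ 0\le x\le\lambda,\ \sum_ia_{li}x_i\le1\text{ for all }l\Big\}.
\]
Let $D_i(t)$ be the number of departures from pool $i$ up to time $t$.

\begin{thm}\label{thm:throughput}
Fix $\lambda\in(0,\infty)^I$, and let $K^n/n\to\kappa\in(0,\infty)^I$. For each $\delta>0$, all large $n$, and every initial state,
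\[
\limsup_{t\to\infty}|D(t)/t-x^*|\le\delta\qquad\text{almost surely.}
\]
\end{thm}
\begin{proof}
Almost surely $D(t)/t=\lambda-b(t)/t+o(1)$, and by \eqref{eq:W} and \eqref{eq:Wdyn} all limit points lie in $\mathcal C$. For $y\in\mathcal C$ with $y>0$, define the affine function $F_y(x)=\sum_i\kappa_i(x_i/y_i-1)$.

Apply \eqref{eq:gibbs} with $\tilde u_k=y_{i(k)}/\lambda_{i(k)}$. Along a fluid model solution,
\[
0\le\sum_k\bar z_k\log\frac{u_k}{\tilde u_k}\le\sum_k\bar z_k\Big(\frac{u_k}{\tilde u_k}-1\Big)
\le\sum_i\bar N_i\Big(\frac{\lambda_iv_i}{y_i}-1\Big)+C_y|\bar z'| .
\]
If $\bar N_i<\kappa_i$, the last bracket equals $\lambda_i/y_i-1\ge0$. So we may replace $\bar N_i$ by $\kappa_i$, and obtain $F_y(\lambda-\bar b')\ge-C_y|\bar z'|$. Since $H$ is bounded on $\{N\le\kappa\}$, averaging over $[0,t_0]$ and using \eqref{eq:dH} gives
\[
F_y\big(\lambda-\bar b(t_0)/t_0\big)\ge-C_y\,t_0^{-1/2}.
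\]
Given $\delta'>0$, choose $t_0$ large. By \eqref{eq:mart}, Lemma~\ref{lem:limit} and uniform integrability, for large $n$ and every initial state,
\[
\E F_y\Big(\lambda-\frac{b(nt_0)-b(0)}{nt_0}\Big)\ge-\delta' .
\]
Apply the strong law for martingale differences to consecutive intervals of length $nt_0$. It follows that, almost surely, every limit point $x$ of $D(t)/t$ satisfies $F_y(x)\ge-\delta'$.

If $x\in\mathcal C$ and $x\ne x^*$, take $y=(x+x^*)/2$. Along the segment from $x^*$ to $x$, the function $U$ is strictly concave and maximal at $x^*$, so $F_y(x)=\nabla U(y)^T(x-y)<0$. By compactness, there are $\delta'>0$ and finitely many $y$ such that each $x\in\mathcal C$ with $|x-x^*|\ge\delta$ has $F_y(x)<-\delta'$ for one of them. For large $n$, no such $x$ is a limit point.
\end{proof}

\section{Heavy-traffic analysis}\label{sec:ht}

In this section we determine how the pools must grow as $\rho\uparrow1$. For a fixed $\Lambda\ge1$, we consider parameters that satisfy
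\begin{equation}\label{eq:ass}
\rho<1,\qquad \min_i\lambda_i\ge1/\Lambda,\qquad K_{\max}\le\Lambda K_{\min}.
\end{equation}
The following is our main result.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $\Lambda$ and the service data, with the following property. If \eqref{eq:ass} holds and
\[
K_{\min}\ge\frac{C}{1-\rho},
\]
then the network is stable, and in steady state $\E(|z|+|b|)\le CK_{\min}$.
\end{thm}

The constant is uniform in the arrival rates, so different resources may approach full load at different speeds. If only one of them approaches full load, much smaller pools are enough.

\begin{thm}\label{thm:log}
There is a constant $C$, depending only on $\Lambda$ and the service data, with the following property. If \eqref{eq:ass} holds, at most one resource has $\rho_l>1-1/\Lambda$, and $K_{\min}\ge C\log(2/(1-\rho))$, then the network is stable.
\end{thm}

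To interpret these results, fix $\bar\lambda\in(0,\infty)^I$ with largest load one, and take $\lambda=(1-\theta/n)\bar\lambda$ and $K=n\kappa$, as in \cite{avzz}. With one bottleneck, every $\theta>0$ gives a stable network for large $n$. With any number of bottlenecks, every sufficiently large $\theta$ does. Theorem~\ref{thm:lower} shows that small $\theta$ can give an unstable one.

\begin{rem}[Reversible routes]\label{rem:rev}
Suppose that $\gamma_kP_{kk'}=\gamma_{k'}P_{k'k}$ for all phases. Then the matrix $(R_{kk'}/\gamma_k)$ is symmetric. Let $\Phi=\sum_iK_ib_i/\lambda_i+\frac12\sum_kz_k(Rz)_k/\gamma_k$. Since $\A b_i=0$ unless $N_i=K_i$,
\[
\A\Phi\le C+\sum_k\frac{z_k\,\A w_k}{\gamma_k}=C+\sum_kz_k\Big(1-\frac{z_k}{r_kZ_{l(k)}}\Big)\le C-(1-\rho)|z|,
\]
where the last step is the Cauchy--Schwarz inequality. For $\rho<1$ and $\min_i\lambda_i\ge1/\Lambda$, Foster's criterion then gives stability when $K_{\min}>C/(1-\rho)$, with no condition on $K_{\max}$. For general routes, the antisymmetric part of the matrix leaves an extra term in $\A\Phi$, which can be of order $|z|$ and has no sign. Its time integral measures the area swept out by the path of $z$.
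\end{rem}

The proofs are completed at the end of the section, after the following steps.
\begin{enumerate}
\item In Section~\ref{sec:manifold} we describe the invariant manifold and its faces.
\item In Section~\ref{sec:ssc} we show that the buffers drain quickly until the state is near this manifold, and that the state then stays near it.
\item In Section~\ref{sec:local} we bound the buffer increments between two visits to the same face.
\item In Section~\ref{sec:global} we extend this bound to arbitrary time intervals.
\end{enumerate}

\subsection{The invariant manifold}\label{sec:manifold}

We argue along a sequence of networks that satisfy \eqref{eq:ass}, indexed by $n=K_{\min}\to\infty$. The arrival rates are bounded because $\rho<1$. Passing to a subsequence, we may assume that $\lambda^n\to\lambda\in(0,\infty)^I$ and $K^n/n\to\kappa\in[1,\Lambda]^I$. Parameters without a superscript, including those in $H$ and $V$, now refer to the limit. Constants may depend on the sequence, but not on $n$. Define
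\[
\B=\{l:\rho_l=1\},\qquad \theta^n=(1-\rho^n_l)_{l\in\B},\qquad \eps_n=1-\rho^n,\qquad a_i=(a_{li})_{l\in\B}.
\]
Every coordinate of $\theta^n$ is at least $\eps_n$. If $\B$ is empty, we read $\R^\B$ as $\{0\}$.

For $p\in\R^\B$, define the lifting map by $\varphi(p)_k=r_kp_{l(k)}$ if $l(k)\in\B$, and $\varphi(p)_k=0$ otherwise. All limiting loads are at most one, so $H\ge0$. By the equality case of Gibbs' inequality, $H(z)=0$ if and only if $z=\varphi((Z_l)_{l\in\B})$. At the point $\varphi(p)$, pool $i$ has $\lambda_ia_i^Tp$ busy threads. The admissible $p$ therefore form the polytope on which the functions
\[
g_l(p)=p_l\quad(l\in\B),\qquad g_i(p)=\frac{\kappa_i}{\lambda_i}-a_i^Tp\quad(1\le i\le I)
\]
are nonnegative. We index these constraints by $j\in\mathcal J$, the disjoint union of $\B$ and the set of pools. For $J\subseteq\mathcal J$, let $g_J=\max_{j\in J}|g_j|$, with $g_\emptyset=0$.

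Define the matrix $G$ by $(Gp)_l=\sum_{k\in l}(R\varphi(p))_k/\mu_k$ for $l\in\B$. By \eqref{eq:W}, $Gp$ is the workload that the busy threads carry for the bottlenecks in state $\varphi(p)$. In general $G$ is not symmetric.

\begin{lem}\label{lem:pd}
If $p\ne0$, then $p^TGp>0$.
\end{lem}
\begin{proof}
Put $x_k=(R\varphi(p))_k/\gamma_k$ and $x_{o_i}=0$. Then $\varphi(p)_k=\sum_{k'}f_{k'k}(x_k-x_{k'})$. Since the weights are balanced,
\[
p^TGp=\sum_k\varphi(p)_k\,x_k=\frac12\sum_{k',k}f_{k'k}(x_k-x_{k'})^2 .
\]
By connectedness, this vanishes only if $x=0$, that is, only if $p=0$.
\end{proof}

\subsection{State-space collapse}\label{sec:ssc}

For the $n$th network, set $p(t)=(Z_l(t)/n)_{l\in\B}$. Time is not rescaled. As in \cite{bramson98}, we cover a long time interval by blocks on the fluid scale.

\begin{prop}\label{prop:ssc}
For each $\eta_1>0$ there are $h,\eta,C>0$ such that the following holds for large $n$. Suppose that $M$ has oscillation at most $\eta n$ on every subinterval of $[s,t]$ of length at most $n$. Let $\sigma$ be the first of the times $s,s+n,s+2n,\dots$ at which $H(z/n)\le h$, or $\sigma=t$ if there is none before $t$. Then
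\begin{equation}\label{eq:stage1}
V(b(\sigma))-V(b(s))\le-\tfrac h4(\sigma-s)+Cn .
\end{equation}
If $\sigma<t$, then $|z/n-\varphi(p)|\le\eta_1$ throughout $[\sigma,t]$.
\end{prop}
\begin{proof}
The vector $z/n$ stays in a compact set, on which $H$ is continuous and has the zero set described above. So we can choose $h>0$ such that $H(z/n)\le2h$ implies $|z/n-\varphi(p)|\le\eta_1$. By Lemma~\ref{lem:finite}, we may also require that $h$ is not the value of $H$ at an invariant point. Take $A$ from Lemma~\ref{lem:step} with $D=I\Lambda$. For small $\eta$ and large $n$, each block $[s+mn,s+(m+1)n]\cap[s,t]$ has the following properties.
\begin{enumerate}
\item[(a)] If it has length $n$ and starts with $H(z/n)>h$, then $V(b)/n+AH(z/n)$ decreases over it by at least $h/4$.
\item[(b)] If it starts with $H(z/n)\le h$, then $H(z/n)\le2h$ throughout it.
\item[(c)] If it has length $n$ and starts with $H(z/n)\le h$, then it ends with $H(z/n)\le h$.
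\end{enumerate}
Otherwise there is a sequence of offending blocks with $\eta\to0$ and $n\to\infty$, and Lemma~\ref{lem:limit} gives a limiting fluid model solution. In case (a) it contradicts Lemma~\ref{lem:step}, and in case (b) it contradicts \eqref{eq:dH}. In case (c) it has $H(\bar z(0))\le h\le H(\bar z(1))$. By \eqref{eq:dH} it is then an invariant point with entropy $h$, which we excluded.

Sum (a) over the complete blocks before $\sigma$. The function $H(z/n)$ is bounded, and by \eqref{eq:incr} an incomplete block contributes $O(n)$. This gives \eqref{eq:stage1}. The last assertion follows from (b) and (c) by induction.
\end{proof}

\subsection{Local analysis: motion along a face}\label{sec:local}

Call $[s,t]$ an \emph{$\eta$-interval} if $\osc(M,[s,t])\le\eta n$ and, throughout $[s,t]$, we have $b\ne0$ and $|z/n-\varphi(p)|\le\eta$. Subintervals of an $\eta$-interval are $\eta$-intervals. There is a constant $C_0\ge1$ such that, for each $\eta>0$ and large $n$,
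\begin{equation}\label{eq:full}
|z/n-\varphi(p)|\le\eta\quad\text{implies}\quad \Big|g_i(p)-\frac{K^n_i-N_i}{n\lambda_i}\Big|\le C_0\eta\quad\text{for all }i .
\end{equation}
We say that $j\in\mathcal J$ is \emph{touched} on $[s,t]$ if $|g_j(p)|\le C_0\eta$ at some time in $[s,t]$. Thus a pool that is full at some time is touched, and so is a bottleneck that is idle at some time.

\begin{prop}\label{prop:face}
After passing to a subsequence, there are $\psi\in\R^\B$ and $c,C,\delta_0>0$ such that the following holds for each $\eta>0$ and large $n$. Put
\[
\Phi(t)=\frac{V(b(t))+c\,\eps_nt}{n}+\psi^Tp(t).
\]
Let $[s,t]$ be an $\eta$-interval, let $J$ contain all constraints touched on it, and let $\eta\le\delta\le\delta_0$. If $g_J(p(s))\le\delta$ and $g_J(p(t))\le\delta$, then
\begin{equation}\label{eq:face}
\Phi(t)-\Phi(s)+|p(t)-p(s)|\le C\delta .
\end{equation}
\end{prop}
\begin{proof}
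Write $\Delta$ for increments over $[s,t]$, and $\bar t=(t-s)/n$. By \eqref{eq:W} and \eqref{eq:Wdyn},
\begin{equation}\label{eq:slide}
G\Delta p+\bar t\,\theta^n=\sum_{l\in\B}\frac{\Delta Y_l}{n}\nabla g_l+\sum_i\frac{\Delta b_i}{n}\nabla g_i+O(\eta).
\end{equation}
Only touched constraints have a nonzero coefficient on the right. We have no bound on these coefficients, so we test \eqref{eq:slide} in two ways that do not need one.

First we pair \eqref{eq:slide} with a point of the face. The process $p$ stays in the compact set $\{p\ge0:|p|\le I\Lambda\}$. Choose $\delta_0$ so small that, for every $J$, the function $g_J$ either has a zero $\hat p_J$ in this set or exceeds $\delta_0$ on all of it. Our set $J$ is of the first kind. It contains a pool $i$, because $b(s)\ne0$. Then $a_i^T\hat p_J=\kappa_i/\lambda_i$, so $|\hat p_J|$ is bounded below and $\hat p_J^T\theta^n\ge c\,\eps_n$. Also $\hat p_J^T\nabla g_l=0$ for bottlenecks $l\in J$, and $\hat p_J^T\nabla g_i=-\kappa_i/\lambda_i$ for pools $i\in J$. Multiplying \eqref{eq:slide} by $\hat p_J^T$ therefore gives
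\begin{equation}\label{eq:test1}
\frac{\Delta V(b)}{n}+c\,\eps_n\bar t\le C_1|\Delta p|+C\eta .
\end{equation}

Next we project \eqref{eq:slide} onto the face. Let $\Pi_J$ be the orthogonal projection onto
\[
E_J=\{x\in\R^\B:\ x^T\nabla g_j=0\text{ for all }j\in J\}.
\]
The assumption on the endpoints gives $\Delta p=\Pi_J\Delta p+O(\delta)$. By Lemma~\ref{lem:pd}, the map $\Pi_JG$ is invertible on $E_J$, and its inverse $B_J$ satisfies $x^TB_Jx>0$ for nonzero $x\in E_J$. Applying $\Pi_J$ to \eqref{eq:slide} removes both sums, and leaves
\begin{equation}\label{eq:test2}
\Delta p=-\bar t\,B_J\Pi_J\theta^n+O(\delta).
\end{equation}

It remains to find one linear function that decreases in all these directions. Pass to a subsequence along which, for every $J$, either $\Pi_J\theta^n=0$ for all $n$, or $\Pi_J\theta^n$ is nonzero and $\Pi_J\theta^n/|\Pi_J\theta^n|\to\omega_J$. In the second case $\omega_J^TB_J\omega_J>0$. So there is one fixed index $m$ such that
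\[
(\theta^m)^TB_J\omega_J=(\Pi_J\theta^m)^TB_J\omega_J>0
\]
for all such $J$. A large multiple $\psi_0$ of $\theta^m$ then has $\psi_0^TB_J\omega_J>|B_J\omega_J|$ for all of them. It follows that
\[
\psi_0^TB_J\Pi_J\theta^n\ge|B_J\Pi_J\theta^n|\qquad\text{for all $J$ and all large $n$.}
\]
By \eqref{eq:test2}, $\psi_0^T\Delta p+|\Delta p|\le C\delta$. Adding $C_1+1$ times this inequality to \eqref{eq:test1} proves \eqref{eq:face}, with $\psi=(C_1+1)\psi_0$.
\end{proof}

\subsection{Global analysis: a sample-path bound}\label{sec:global}

A path may change faces very many times, and we cannot afford an error for each change. The next lemma uses the term $|p(t)-p(s)|$ in \eqref{eq:face} to absorb these errors. Induction on the number of active faces is also the method behind the oscillation inequality in \cite{williams}.

\begin{lem}\label{lem:glue}
Let $g_j$, $j\in\mathcal J$, be finitely many Lipschitz functions, and let $C,\delta_0>0$. There are $\eta_0,C'>0$ such that the following holds for $0<\eta\le\eta_0$. On a compact interval, let $\Phi$ be a real function, and let $p$ be a right-continuous step function with finitely many jumps, each of size at most $\eta$. Let $J(s,t)$ be the set of $j$ such that $|g_j(p)|\le\eta$ at some time in $[s,t]$. Suppose that \eqref{eq:face} holds whenever
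\[
J\supseteq J(s,t),\qquad \eta\le\delta\le\delta_0,\qquad g_J(p(s))\le\delta,\qquad g_J(p(t))\le\delta .
\]
Then $\Phi(t)-\Phi(s)\le C'\eta$ for all $s\le t$.
\end{lem}
\begin{proof}
Let $\ell$ be a common Lipschitz constant, and put
\[
\Theta_m(s,t)=\Phi(t)-\Phi(s)+2^{-m}|p(t)-p(s)| .
\]
This quantity is subadditive over adjacent intervals. We show by induction that $\Theta_m(s,t)\le C_m\eta$ whenever $J(s,t)$ has at most $m$ elements. For $m=0$, this is the hypothesis with $J=\emptyset$ and $\delta=\eta$.

Assume the claim for $m$, and let $J=J(s,t)$ have $m+1$ elements. Set
\[
d=2^{m+1}C_m\eta,\qquad \delta=\eta+\ell(d+\eta).
\]
First consider a subinterval $[s_1,t_1]$ such that $g_J(p)>\delta$ on $[s_1,t_1)$. Cut it into pieces, ending each piece at the first time that $p$ is at distance at least $d$ from its value at the start of the piece, or at $t_1$. At the start of a piece, $|g_j(p)|>\delta$ for some $j\in J$. During the piece $p$ moves by at most $d+\eta$, so $|g_j(p)|>\eta$ throughout. The induction hypothesis thus applies to every piece. On each piece but the last, $p$ has an increment of size at least $d$, and so
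\[
\Theta_{m+1}\le C_m\eta-2^{-m-1}d=0 .
\]
On the last piece, $\Theta_{m+1}\le C_m\eta$. By subadditivity,
\begin{equation}\label{eq:outer}
\Theta_{m+1}(s_1,t_1)\le C_m\eta .
\end{equation}

If $g_J(p)>\delta$ on all of $[s,t]$, this proves the claim. Otherwise let $s'$ and $t'$ be the infimum and supremum of the times in $[s,t]$ at which $g_J(p)\le\delta$. As $p$ is a right-continuous step function, $g_J(p)>\delta$ on $[s,s')$ and on $[t',t)$. So \eqref{eq:outer} applies to $[s,s']$ and to $[t',t]$. At both $s'$ and $t'$ we have $g_J(p)\le\delta+\ell\eta$, so the hypothesis applies to $[s',t']$. Hence
\[
\Theta_{m+1}(s,t)\le2C_m\eta+C(\delta+\ell\eta)=:C_{m+1}\eta .
\]
In each of the finitely many steps, $\delta+\ell\eta$ is a fixed multiple of $\eta$. It is therefore at most $\delta_0$ if $\eta_0$ is small.
\end{proof}

\begin{prop}\label{prop:path}
After passing to a subsequence, there are $\eta,c,C>0$ such that the following holds for large $n$ and every sample path. If $\osc(M,[s,t])\le\eta n$, then
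\begin{equation}\label{eq:path}
V(b(t))\le\big(V(b(s))-c\,\eps_n(t-s)\big)^++Cn .
\end{equation}
\end{prop}
\begin{proof}
Take the subsequence and constants of Proposition~\ref{prop:face}, and the corresponding $\eta_0$ of Lemma~\ref{lem:glue}. Put $\eta_1=\eta_0/C_0$. For large $n$, the jumps of $p$ are smaller than $\eta_0$. So on any $\eta_1$-interval, Lemma~\ref{lem:glue} applies with $\eta_0$ in place of $\eta$. Since $p$ is bounded, the increment of $V(b)$ over an $\eta_1$-interval $[s_1,t_1]$ is at most $-c\,\eps_n(t_1-s_1)+Cn$.

Now take $h$ and $\eta\le\eta_1$ from Proposition~\ref{prop:ssc}. Suppose that $b\ne0$ throughout $[s,t]$. If $\sigma<t$, then $[\sigma,t]$ is an $\eta_1$-interval. Adding \eqref{eq:stage1}, and using $\eps_n\le1$, we get
\[
V(b(t))-V(b(s))\le-c\,\eps_n(t-s)+Cn .
\]
If $b(t)=0$, then \eqref{eq:path} is trivial. In the remaining case, apply the last display from the last time in $[s,t]$ at which $b$ leaves zero. At that time $|b|=1$, so $V(b(t))\le Cn$.
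\end{proof}

\subsection{Proofs of the theorems}

The fluctuations of $M$ need a time of order $n^2$ to reach size $\eta n$. By \eqref{eq:path}, $V$ gains order $\eps_nn^2$ in that time and loses order $n$. This is why $n\eps_n$ must be large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the theorem is false, there is a sequence of networks satisfying \eqref{eq:ass}, with $n\eps_n\to\infty$, such that each is unstable or has a stationary mean exceeding $m_nn$, where $m_n\to\infty$. Pass to a subsequence on which Proposition~\ref{prop:path} holds, and fix its constants $\eta,c,C$. Let
\[
\tau=n^2\wedge\inf\{t:|M(t)|\ge\eta n/4\},\qquad \mathcal V=\frac{V(b)}{Cn}.
\]
The jumps of $M$ are bounded, so $\osc(M,[0,\tau])\le\eta n$ for large $n$. By \eqref{eq:mart}, there is $c_1\in(0,1)$ such that $\Prob(\tau\ge c_1n^2)\ge1/2$ from every initial state. For large $n$ we have $c\,c_1\eps_nn^2\ge4Cn$. Thus \eqref{eq:path} gives
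\begin{equation}\label{eq:skel}
\sup_{t\le\tau}\mathcal V(t)\le\mathcal V(0)+1,\qquad
\Prob\big(\mathcal V(\tau)\le(\mathcal V(0)-4)^++1\big)\ge\tfrac12 .
\end{equation}
In particular, $\E\mathcal V(\tau)\le\mathcal V(0)-1$ outside the finite set $\{\mathcal V<4\}$. Since $\tau\le n^2$, Lemma~\ref{lem:foster} shows that the network is stable.

From \eqref{eq:skel} we also get $\E\mathcal V(\tau)^2\le\mathcal V(0)^2-2\mathcal V(0)+6$. Let $0=\tau_0<\tau_1<\cdots$ be the iterates of $\tau$. Summing the last inequality gives
\[
\limsup_{m\to\infty}\frac1m\sum_{j<m}\E\mathcal V(\tau_j)\le3 .
\]
Almost surely $\liminf_m\tau_m/m\ge c_1n^2/2$, and
\[
\int_0^{\tau_m}\mathcal V(t)\,dt\le n^2\sum_{j<m}(\mathcal V(\tau_j)+1).
\]
By the ergodic theorem and Fatou's lemma, the stationary mean of $\mathcal V$ is at most $8/c_1$. Hence the stationary mean of $|z|+|b|$ is $O(n)$, a contradiction.
\end{proof}

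\begin{proof}[Proof of Theorem~\ref{thm:log}]
Suppose there is a sequence of unstable networks that satisfy the assumptions, with $n/\log(2/\eps_n)\to\infty$. Then $\B$ has at most one element. If it is empty, $\eps_n$ is bounded below and Theorem~\ref{thm:main} gives a contradiction. So let $\B=\{l\}$, in which case $1-\rho_l^n=\eps_n$ for large $n$. Let $p^*$ be the minimum of $\kappa_i/(\lambda_ia_{li})$ over the pools with $a_{li}>0$.

Consider a state with $b\ne0$ and $|z/n-\varphi(p)|\le\eta_1$. By \eqref{eq:full}, $g_i(p)\ge-C_0\eta_1$ for all pools, and $|g_i(p)|\le C_0\eta_1$ for full pools. If $\eta_1$ is small, it follows that $p>p^*/2$ and that every full pool attains the minimum $p^*$. So resource $l$ is busy, and by \eqref{eq:W},
\begin{equation}\label{eq:VW}
V(b)=p^*\sum_ia_{li}b_i=p^*W_l+O(n).
\end{equation}

Take $h$ and $\eta$ from Proposition~\ref{prop:ssc} for this $\eta_1$. For a constant $D$ to be chosen, let $t_n=Dn/\eps_n$ and
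\[
\tau=t_n\wedge\inf\{t:|M(t)-M(n\lfloor t/n\rfloor)|\ge\eta n/8\}.
\]
By \eqref{eq:mart}, $\Prob(\tau<t_n)\le C(D/\eps_n+1)e^{-cn}\to0$. Proposition~\ref{prop:ssc} applies on $[0,\tau]$, and its $\sigma$ is a stopping time. By \eqref{eq:incr}, for all initial states outside a finite set, $b\ne0$ throughout $[0,\tau]$. Use \eqref{eq:stage1} on $[0,\sigma]$. On $[\sigma,\tau]$, use \eqref{eq:VW}, \eqref{eq:Wdyn} and optional stopping. This gives, for large $n$,
\[
\E V(b(\tau))-V(b(0))\le-c\,\eps_n\E\tau+Cn\le-cDn/2+Cn,
\]
with $c$ and $C$ independent of $D$. For large $D$, Lemma~\ref{lem:foster} shows that the network is stable, a contradiction.
\end{proof}

\section{Sharpness of the results}\label{sec:limits}

We finally show that the order in Theorem~\ref{thm:main} cannot be improved, and that it matters that a customer keeps its thread.

\subsection{A lower bound on the pool sizes}

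\begin{thm}\label{thm:lower}
Let $\bar\lambda\in(0,\infty)^I$ have largest load one, and let $\B$ be the set of resources with load one. Suppose that the vectors $a_i=(a_{li})_{l\in\B}$ do not span $\R^\B$, as is the case when $\B$ has more than $I$ elements. Then there is $c>0$ such that, for $0<\rho<1$, the network with arrival rates $\rho\bar\lambda$ can be stable only if $K_{\max}\ge c/(1-\rho)$.
\end{thm}
\begin{proof}
Choose $\xi\ne0$ orthogonal to all $a_i$, and put $\Psi=\sum_{l\in\B}\xi_lW_l$. By \eqref{eq:W}, $\Psi$ does not depend on $b$, so $|\Psi|\le CK_{\max}$. By \eqref{eq:Wdyn},
\[
\A\Psi=\sum_{l\in\B}\xi_l\big(\rho-\mathbf 1_{\{Z_l>0\}}\big).
\]
Suppose the network is stable and in steady state. By \eqref{eq:stat}, $\E|\A\Psi|\le2\rho(1-\rho)|\xi|$. A completion in phase $k\in l$, with $l\in\B$, changes $\Psi$ by $-\xi_l/\mu_k$ on average. Such completions have mean rate $\gamma_k=\rho\bar\lambda_{i(k)}\nu_k$. Jensen's inequality gives
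\[
0=\E\A(\Psi^2)\ge2\E[\Psi\A\Psi]+\sum_{l\in\B}\sum_{k\in l}\frac{\gamma_k\xi_l^2}{\mu_k^2}\ge-CK_{\max}\,\rho(1-\rho)+c\rho .\qedhere
\]
\end{proof}

The logarithm in Theorem~\ref{thm:log} is also of the right order in general. Take one pool of size $K$ and two resources in series, with exponential service times of means $1$ and $\beta<1$. By \cite{lavenberg}, stability requires $\lambda<(1-\beta^K)/(1-\beta^{K+1})$, the throughput of the corresponding closed network.

\subsection{Forwarding between pools}

Suppose now that a customer may release its thread and join another pool, like the customers that move between nodes in \cite{avzz}. We adapt the network of \cite{rs}. There are two resources and four pools, each with one exponential phase. Customers arrive at pools 1 and 3, at rate one each. They go from pool 1 to pool 2, or from pool 3 to pool 4, and then leave. Pools 1 and 4 use resource 1, and pools 2 and 3 use resource 2. The mean service time is $\beta$ at pools 1 and 3, and $m$ at pools 2 and 4. Both resources have load $\rho=\beta+m$. If pool $i$ holds $q_i$ customers, it has $\min\{q_i,K_i\}$ busy threads.

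\begin{thm}\label{thm:forward}
For every $\rho\in(1/2,1)$ there are $\beta,m>0$ with $\beta+m=\rho$, and an integer $\Lambda$, such that this network with $K=(n,\Lambda n,n,\Lambda n)$ is transient for every $n\ge1$.
\end{thm}
\begin{proof}
Put $\delta=1/(1+\Lambda)$. Choose first $\beta$ and then $\delta$ so small that
\[
m>\tfrac12,\quad 2\beta<1-\rho,\quad \delta<\min\{\beta,1-m\},\quad \beta+\frac{m\delta}{\beta}<1,\quad
g:=\Big(1-\frac\delta\beta\Big)\Big(1-\frac{2\beta}{1-\rho}\Big)\frac{m}{1-m}>1 .
\]
Fix $n$, and rescale time and space by the size of the initial state. As in Lemma~\ref{lem:limit}, the limits are Lipschitz and satisfy
\[
q_1'=1-\frac{T_1'}{\beta},\qquad q_2'=\frac{T_1'}{\beta}-\frac{T_2'}{m},\qquad
q_3'=1-\frac{T_3'}{\beta},\qquad q_4'=\frac{T_3'}{\beta}-\frac{T_4'}{m}.
\]
Each resource works at rate at most one, and at rate one when one of its two queues is positive. When $q_2>0$, pool 2 is full, so $T_3'\le\delta$ and $T_2'\ge1-\delta$.

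Let $W_1=\beta q_1+m(q_3+q_4)$ and $\mathcal R_1=\{q:W_1\le2\beta(q_1+q_2)\}$. Let $\mathcal R_2$ be the image of $\mathcal R_1$ under the exchange of $(q_1,q_2)$ and $(q_3,q_4)$. Start a limit in $\mathcal R_1$ with $q_1+q_2=1$. While $q_1+q_4>0$, we have $W_1'=-(1-\rho)$. So $q_1+q_4$ first vanishes at a time $t_1\le2\beta/(1-\rho)$. Since $(q_1+q_2)'\ge1-1/m\ge-1$, we have $q_2(t_1)\ge1-t_1>0$.

Let $t_2$ be the first zero of $q_2$ after $t_1$. On $[t_1,t_2)$, whenever $\beta q_1+mq_4$ is positive, its derivative is at most $\beta+m\delta/\beta-1<0$. It therefore stays at zero, and
\[
1-\frac1m\le q_2'\le1-\frac{1-\delta}{m}<0,\qquad q_3'\ge1-\frac\delta\beta .
\]
Hence $t_2$ is bounded by a constant $t_*$, and $t_2-t_1\ge(1-t_1)m/(1-m)$. The path avoids the origin on $[0,t_2]$, and ends at $(0,0,q_3,0)$ with $q_3\ge g$. This point is interior to $\mathcal R_2$, relative to the orthant.

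Fix $g'\in(1,g)$. By compactness there are $\eta,x_0>0$ with the following property. Suppose the chain starts in $\mathcal R_1$ with $q_1+q_2=x\ge x_0$, and its martingale part stays below $\eta x$ up to time $t_*x$. Then, without emptying, it reaches a state in $\mathcal R_2$ with $q_3+q_4\ge g'x$. By Doob's inequality, this fails with probability at most $C/x$. By symmetry the argument can be repeated indefinitely. The probability that the network ever empties is thus at most $\sum_{j\ge0}C/(x(g')^j)$, which is below one for large $x$.
\end{proof}

\end{document}
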